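# Explicit Polynomial-Time Encryption with the Random-Coding Secrecy Exponent on Memoryless Wiretap Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**

At any rate below the secrecy capacity, a random wiretap code of length $n$ holds the adversary's advantage to about $2^{-nE}$, where $E$ is the random-coding secrecy exponent. Known polynomial-time schemes reach the same rates, but their proofs either give weaker security or assume a random seed supplied for free. We remove this loss. Given a discrete memoryless receiver channel, a rational input distribution, and any pair of message and randomness rates whose sum is below the receiver's mutual information, we construct a scheme with polynomial-time encryption and decryption and exponentially small decryption error. It needs no shared key, public seed or advice. It is semantically secure with the constant-composition random-coding exponent against all stationary memoryless adversary channels at once, whether their outputs are classical or quantum. No symmetry or degradedness is assumed. The main tool is an explicit, almost Ramanujan family of permutations that keeps its expansion when the symbols of its index leak independently.

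## 1 Introduction

The wiretap channel of Wyner [21] and Csiszár and Körner [7] obtains privacy from noise alone. Its coding theorems are proved with random codes, and they supply two numbers: a rate, and an exponent at which the adversary's advantage decays. The exponent determines how long a ciphertext must be for a given level of security.

Bellare and Tessaro [1] showed, for binary symmetric and related channels, that the rate of random codes is achievable in polynomial time with semantic security. We show that their secrecy exponent is achievable too, on every discrete memoryless wiretap channel.

**The wiretap model.** The sender encrypts an $m$-bit message, using private coins, into $n$ symbols from a finite alphabet $\mathcal X$. Each symbol passes independently through a channel $\mathsf{ChR}$ to the receiver and through a channel $\mathsf{ChA}$ to a computationally unbounded adversary. The rate is $m/n$.

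**Requirements.** The receiver should recover every message with high probability. Privacy is measured by the distinguishing advantage $\mathbf{Adv}^{\rm ds}$, the largest statistical distance between the adversary's views of two messages. It is within a factor of two of the semantic-security advantage [2].

Our benchmark is the code that gives each message its own list of $2^{rn}$ random strings of empirical distribution $P$, and encrypts by picking one of them. It can be decrypted at rate $R$ when $R+r<I(P,\mathsf{ChR})$. When $r>I(P,\mathsf{ChA})>0$, a theorem of Yagli and Cuff [22] shows that the expected distance between two messages decays with exponent exactly
$$E_{\rm rc}(r;P,\mathsf{ChA})=\sup_{1<\alpha\le2}\ \frac{\alpha-1}{\alpha}\bigl(r-I_\alpha(P,\mathsf{ChA})\bigr).\tag{1}$$
Here $I_\alpha$ is the Augustin–Csiszár information, defined in Section 2. This code has no short description and no known efficient decoder.

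**Previous work.** The scheme of [1] inverts a seeded extractor and then applies an error-correcting code. The seed must be transmitted, so it is reused over many blocks, which divides the exponent by the number of blocks. For binary symmetric channels at distance $\Delta$ from the secrecy capacity, the bounds of [1] give an exponent of order $\Delta^3$, whereas (1) gives order at least $\Delta^2$.

Seeded schemes were later shown to reach the secrecy capacity of all discrete memoryless channels with semantic security [13, 20]. The seed is again removed by reuse [20]. Hashing does give exponents of the form (1) on average over a free seed [12, 14]. One then fixes a good seed and discards bad messages, and neither step is constructive. We know of no earlier explicit polynomial-time scheme attaining (1), even for binary symmetric channels.

**Our scheme.** Let $\mathsf{ChR}$ be any discrete memoryless channel, let $P$ have rational probabilities, and let $R,r>0$ satisfy $R+r<I(P,\mathsf{ChR})$. Theorem 5.7 gives a polynomial-time scheme of rate $R$ with decryption error $2^{-\Omega(n)}$ and
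$$\mathbf{Adv}^{\rm ds}\le 2^{-nE_{\rm rc}(r;P,\mathsf{ChA})}\quad\text{for every }\mathsf{ChA}.$$
This holds for all sufficiently large multiples $n$ of a constant. Neither the scheme nor the threshold on $n$ depends on $\mathsf{ChA}$.

The scheme encodes the message, permutes the codeword according to a fresh random string $K$, and sends $K$ along under an ordinary error-correcting code.

The starting point is an observation of Matsuura, Hayashi and Hsieh [16]: a permutation drawn from a sufficiently good expander hides a string from any memoryless channel of small mutual information. Our difficulty is that the receiver must learn the permutation, and the adversary then learns a constant fraction of $K$. Ordinary expansion says nothing once such leakage has occurred. Extracting a shorter, nearly uniform index from $K$ would split the remaining entropy between the extraction error and the expansion, losing a constant factor in the exponent.

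We therefore build *robust shuffles*, which turn essentially all of the remaining entropy of $K$ into expansion (Theorem 4.1). The construction adapts the wide walks of [3, 18, 15] to steps chosen by weak sources.

**A concrete instantiation.** Take binary symmetric channels with crossover probabilities $p_R<p_A\le1/2$, and a rate $0<R<H(p_A)-H(p_R)$. Our schemes attain every exponent below
$$\sup_{1<\alpha\le2}\ \frac{\alpha-1}{\alpha}\bigl(H_\alpha(p_A)-H(p_R)-R\bigr),$$
where $H$ and $H_\alpha$ are the binary Shannon and Rényi entropies. For binary erasure channels at rates near the secrecy capacity, our exponents approach the best possible for any scheme (Proposition 5.9).

**Limitations.** We do not claim that (1) is optimal in general. We match the secrecy exponent of random codes, but not their decryption-error exponent. The algorithms contain finite tables that are independent of $n$ but very large, so the result is asymptotic.

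**Related work.** Appendix A discusses other constructions and the origins of our techniques.

## 2 Preliminaries

**Basic notation and definitions.** We write $\lg$ for the base-two logarithm and $\mathbf{SD}$ for statistical distance. Expectations over finite sets are uniform. For a complex function $u$ on a finite set, $\mathrm{rms}(u)=(\mathbf E|u|^2)^{1/2}$. Hilbert spaces are complex and finite-dimensional. For an operator, $\|\cdot\|$ is the operator norm and $\|\cdot\|_p$ is the Schatten $p$-norm.

**Types and permutations.** The *type* of a string is its empirical distribution. A permutation $\pi$ acts on $x\in\mathcal X^N$ by moving $x_i$ to position $\pi(i)$, and the result is written $\pi\cdot x$.

Let $\mathrm{Alt}(N)$ be the group of even permutations. If $N>|\mathcal X|$, any two strings of the same type differ by an element of $\mathrm{Alt}(N)$, because exchanging two equal symbols corrects the parity.

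**Channels.** A channel $W$ assigns to each $x\in\mathcal X$ a distribution $W_x$ on a finite set, and $W^n$ applies it independently to $n$ symbols. We identify distributions with diagonal matrices. For the adversary we also allow the $W_x$ to be arbitrary density matrices. In both cases $\mathbf{SD}(A;B)=\frac12\|A-B\|_1$.

For $1<\alpha\le2$, put $\beta=(\alpha-1)/\alpha$ and define
$$D_\alpha(W_x\|Q)=\frac1\beta\lg\bigl\|Q^{-\beta/2}W_xQ^{-\beta/2}\bigr\|_\alpha,\qquad I_\alpha(P,W)=\inf_Q\sum_xP(x)D_\alpha(W_x\|Q).$$
The infimum is over density matrices of full rank, taken diagonal when $W$ is classical. In the classical case $D_\alpha$ is the usual Rényi divergence.

Let $I(P,W)$ be the mutual information. As $\alpha\downarrow1$, $D_\alpha$ tends to the relative entropy. Taking $Q$ close to $\sum_xP(x)W_x$ therefore shows that
$$r>I(P,W)\ \Longrightarrow\ E_{\rm rc}(r;P,W)>0.\tag{2}$$

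## 3 Encryption and Semantic Security

**Encryption functions and schemes.** We use the definitions of [1, 2] with a general alphabet. An encryption function is a randomized map $\mathcal E:\{0,1\}^m\to\mathcal X^n$. The error of a decryption function $\mathcal D$ is
$$\mathbf{DE}(\mathcal E;\mathcal D;\mathsf{ChR}^n)=\max_M\Pr[\mathcal D(\mathsf{ChR}^n(\mathcal E(M)))\ne M].$$
A scheme is a family of such pairs indexed by $n$, and its rate is $\lim m/n$. It is *polynomial-time* if one pair of polynomial-time algorithms, given $1^n$, computes the whole family. The only randomness is the sender's private fair coins.

**Semantic security.** We bound
$$\mathbf{Adv}^{\rm ds}(\mathcal E;\mathsf{ChA}^n)=\max_{M_0,M_1}\mathbf{SD}\bigl(\mathsf{ChA}^n(\mathcal E(M_0));\mathsf{ChA}^n(\mathcal E(M_1))\bigr).$$

**Tensor security.** Our proof passes through a metric that mentions no channel. For a map $v$ from $\mathcal X$ to the unit ball of a Hilbert space, write $v^\otimes(x)=v(x_1)\otimes\cdots\otimes v(x_n)$. Define
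$$\mathbf{Adv}^{\rm ts}(\mathcal E)=\sup_v\max_{M_0,M_1}\frac12\bigl\|\mathbf E\,v^\otimes(\mathcal E(M_0))-\mathbf E\,v^\otimes(\mathcal E(M_1))\bigr\|,$$
where the expectations are over the coins of $\mathcal E$.

## 4 Robust Shuffles

**Definition.** Let $\Sigma=\{0,1\}^\ell$. A map $\mathsf{Sh}:\Sigma^t\to\mathrm{Alt}(N)$ is an *$\epsilon$-robust shuffle* if
$$\Bigl\|\mathbf E_{K\in\Sigma^t}\bigl[u_1(K_1)\cdots u_t(K_t)\,\rho(\mathsf{Sh}(K))\bigr]\Bigr\|\le\epsilon\prod_{i=1}^t\mathrm{rms}(u_i)\tag{3}$$
for all $u_1,\dots,u_t:\Sigma\to\mathbb C$ and every unitary representation $\rho$ of $\mathrm{Alt}(N)$ with no nonzero invariant vector.

With all $u_i=1$, this is spectral expansion. General weights account for independent observations of the symbols $K_i$. Taking each $u_i$ to be supported on one point shows that $\epsilon\ge2^{-\ell t/2}$. We nearly meet this bound.

**Theorem 4.1 [Robust shuffles]** *For every $\ell\ge1$ and $\delta>0$ there is a constant $C$ with the following property. For every $t\ge1$ and every $N=p^3-1$ with $p$ an odd prime, there is an $\epsilon$-robust shuffle $\mathsf{Sh}:\Sigma^t\to\mathrm{Alt}(N)$ with*
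$$\epsilon=C\cdot2^{-(1-\delta)\ell t/2}.$$
*A single deterministic algorithm, depending only on $\ell$ and $\delta$, computes it in time polynomial in $t$ and $N$.*

**Ingredients.** The first is an explicit expander, which we state in spectral form.

**Lemma 4.2 [4, Theorem 1.5]** *There is a constant $c>0$ such that for every odd prime $p$, the permutations*
$$(x,y,z)\mapsto(y,z,x),\qquad(x,y,z)\mapsto(x+y,y,z),\qquad(x,y,z)\mapsto(x+y^2,y,z)$$
*of $\mathbb F_p^3\setminus\{0\}$ generate $\mathrm{Alt}(p^3-1)$, and the associated Cayley graph of degree six has normalized second eigenvalue at most $1-c$.*

List these three permutations, their inverses, and two copies of the identity. If $\rho$ has no nonzero invariant vector, its average over the list is self-adjoint with spectrum in $[-1/2,\,1-3c/4]$. Its norm is thus at most an absolute constant $\eta_0<1$.

Let $V=\{0,1\}^{3j}$. Read $a\in V$ as a choice of $j$ entries of the list, and let $g(a)$ be their product. Then
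$$\bigl\|\mathbf E_{a\in V}\,\rho(g(a))\bigr\|\le\eta_0^{\,j}.\tag{4}$$

The second ingredient is a finite table. Appendix B proves that it exists.

**Lemma 4.3 [Step table]** *Let $\Gamma$ be a set of size $q$, and let $w,d\ge1$ satisfy*
$$16\bigl(d+2qw\ln(1+4w)+2\bigr)\le q^2.\tag{5}$$
*There is a map $\psi:\Gamma^w\to\{0,1\}^d$ such that, for all nonzero $z\in\{0,1\}^d$ and all $f_1,\dots,f_w:\Gamma\to\mathbb C$,*
$$\Bigl|\mathbf E_{k\in\Gamma^w}\Bigl[(-1)^{z\cdot\psi(k)}\prod_if_i(k_i)\Bigr]\Bigr|\le q^{1-w/2}\prod_i\mathrm{rms}(f_i).$$

**The construction.** Fix an integer $w\ge\max(6,5/\delta)$. For a multiple $s$ of $\ell$, put
$$\Gamma=\{0,1\}^s,\qquad q=2^s,\qquad\lambda=q^{1-w/2},\qquad\eta=(\lambda/2)^w.$$
Let $j$ be least with $\eta_0^{\,j}\le\eta$, and identify $V^w$ with $\{0,1\}^d$, where $d=3jw$. Since $d=O(w^3s)$, condition (5) holds for large $s$. Fix such an $s$ and a table $\psi$. None of these choices depends on $t$ or $N$.

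Split $K\in\Sigma^t$ into $T=\lfloor\ell t/(sw)\rfloor$ chunks $K[1],\dots,K[T]\in\Gamma^w$, ignoring any remaining symbols. For $y\in V^w$, let $\mathrm{rot}(y)=(y[2],\dots,y[w],y[1])$. Define
$$y_0=0^d,\qquad y_i=\mathrm{rot}(y_{i-1})\oplus\psi(K[i]),\qquad\mathsf{Sh}(K)=g(y_T[1])\cdots g(y_1[1]).$$
Computing $\mathsf{Sh}(K)$ takes $O(tN)$ arithmetic operations.

**Proof of Theorem 4.1:** By scaling, assume $\mathrm{rms}(u_i)=1$ for all $i$. Each ignored symbol contributes a scalar factor of modulus at most one to (3), so we drop these symbols. Let $f_i:\Gamma^w\to\mathbb C$ be the product of the weights in chunk $i$. It is a product of $w$ functions on $\Gamma$, each of rms one. In particular $\mathbf E|f_i|\le1$.

*The walk as an operator product.* Let $\rho$ act on $\mathcal H$. We work in $\mathbb C^{V^w}\otimes\mathcal H$, with orthonormal basis $(e_y)$ for the first factor. Define unitary operators $U_k$ and $G$ by
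$$U_k(e_y\otimes h)=e_{\mathrm{rot}(y)\oplus\psi(k)}\otimes h,\qquad G(e_y\otimes h)=e_y\otimes\rho(g(y[1]))h.$$
Put $A_i=\mathbf E_k[f_i(k)U_k]$, and let $\Pi$ project the first factor onto the constant vectors. Then
$$GA_T\cdots GA_1(e_0\otimes h)=\mathbf E_K\Bigl[\prod_if_i(K[i])\;e_{y_T}\otimes\rho(\mathsf{Sh}(K))h\Bigr].$$
The projection sends every $e_y$ to the same vector, of length $2^{-d/2}$. The left side of (3) is therefore at most
$$2^{d/2}\,\|\Pi\,GA_T\cdots GA_1\|.\tag{6}$$

*One step.* We have $A_i\Pi=c_i\Pi$, where $c_i=\mathbf Ef_i$ has modulus at most one. Hence
$$A_i=c_i\Pi+B_i,\qquad B_i=A_i(I-\Pi).$$
The operator $A_i$ consists of the rotation, which is unitary and commutes with $\Pi$, followed by a convolution on $\{0,1\}^d$. On the character indexed by $z$, the convolution has eigenvalue $\mathbf E_k[f_i(k)(-1)^{z\cdot\psi(k)}]$. Lemma 4.3 gives
$$\|B_i\|\le\lambda.\tag{7}$$

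*At most $w$ steps.* From now on we omit the subscripts of $A$, $B$ and $c$. We claim that if the following product has $b$ factors $G$, with $1\le b\le w$, then
$$\|\Pi\,GAG\cdots AG\,\Pi\|\le\eta.\tag{8}$$
Since $\mathbf E|f_i|\le1$, it suffices to prove this with each $A$ replaced by some fixed $U_k$. On the range of $\Pi$, the product then acts as
$$\mathbf E_y\bigl[\rho(g(y^{(b)}[1]))\cdots\rho(g(y^{(1)}[1]))\bigr].$$
Here $y^{(1)}=y$ is uniform, and each later state is the rotation of the previous one plus a constant. Thus $y^{(i)}[1]$ is $y[i]$ plus a constant. Because $b\le w$, these values are independent and uniform. The expectation equals $(\mathbf E_a\rho(g(a)))^b$, and (8) follows from (4).

*The whole walk.* Substitute $A=c\Pi+B$ throughout the product in (6). This gives $2^T$ terms. Using $\Pi^2=\Pi$, cut each term at its occurrences of $\Pi$. Up to a scalar of modulus at most one, the term becomes a product of *runs*
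$$\Pi\,GBG\cdots BG\,\Pi,$$
except that the rightmost run may have the form $\Pi\,GB\cdots GB$. The length of a run is its number of factors $G$, and the lengths sum to $T$.

We show that a run of length $b$ has norm at most $\lambda^{b(1-1/w)}$.

- A run ending in $B$ has $b$ factors $B$, so by (7) its norm is at most $\lambda^b$.
- A run ending in $\Pi$ with $b>w$ has norm at most $\lambda^{b-1}\le\lambda^{b(1-1/w)}$.
- In a run ending in $\Pi$ with $b\le w$, substitute $B=A-c\Pi$. Each of the $2^{b-1}$ resulting terms is a nonempty product of operators covered by (8), times a scalar of modulus at most one. The norm is at most $2^w\eta=\lambda^w\le\lambda^b$.

So (6) is at most $2^{d/2}(2\lambda^{1-1/w})^T$. Since $q\ge2$ and $(w-2)(w-1)/w\ge w-3$, we have $2\lambda^{1-1/w}\le q^{-(w-5)/2}$. Finally, $swT\ge\ell t-sw$, so (6) is at most
$$2^{d/2}q^{w/2}\cdot2^{-(1-5/w)\ell t/2}.$$
The theorem follows with $C=2^{d/2}q^{w/2}$. ∎

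## 5 A DS-Secure Scheme Achieving the Random-Coding Exponent

We describe a generic construction, prove its tensor security, deduce its DS-security, and then choose its components.

### 5.1 The EtS Construction

The construction **EtS** (Encode-then-Shuffle) has four components. Fix a distribution $P$ on $\mathcal X$.

- An inner code $\phi:\Sigma\to\mathcal X^L$, all of whose codewords have type $P$.
- An $\mathbb F_2$-linear code $\mathcal K\subseteq\Sigma^t=\{0,1\}^{\ell t}$ of codimension $\kappa$.
- A message code $\mathsf C:\{0,1\}^m\to\mathcal X^N$, with $N>|\mathcal X|$, all of whose codewords have type $P$.
- An $\epsilon$-robust shuffle $\mathsf{Sh}:\Sigma^t\to\mathrm{Alt}(N)$.

The message code is used as a black box and need not be linear. Let $\mathsf D_0$ be a decoder for the code $K\mapsto\phi(K_1)\|\cdots\|\phi(K_t)$ on $\mathcal K$, and let $\mathsf D_1$ be a decoder for $\mathsf C$. Figure 1 gives the scheme. Its ciphertexts have length $n=tL+N$ and type $P$.

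| **Transform** $\mathcal E(M)$ | **Transform** $\mathcal D(Y_0,Y_1)$ |
|---|---|
| Pick $K$ uniformly from $\mathcal K$ | $K\leftarrow\mathsf D_0(Y_0)$ |
| $X_0\leftarrow(\phi(K_1),\dots,\phi(K_t))$ | $Y\leftarrow\mathsf{Sh}(K)^{-1}\cdot Y_1$ |
| $X_1\leftarrow\mathsf{Sh}(K)\cdot\mathsf C(M)$ | $M\leftarrow\mathsf D_1(Y)$ |
| Return $(X_0,X_1)$ | Return $M$ |

Figure 1: **Encryption and decryption in EtS.**

**Lemma 5.1 [Correct decryption]** *If $\mathsf D_0$ and $\mathsf D_1$ have maximal errors $e_0$ and $e_1$ over $\mathsf{ChR}^{tL}$ and $\mathsf{ChR}^N$, then $\mathbf{DE}(\mathcal E;\mathcal D;\mathsf{ChR}^n)\le e_0+e_1$.*

**Proof:** Fix the sender's $K$ and $M$. The channel $\mathsf{ChR}^N$ commutes with permutations, so $\mathsf{Sh}(K)^{-1}\cdot Y_1$ is distributed as $\mathsf{ChR}^N(\mathsf C(M))$. Apply the union bound. ∎

### 5.2 Tensor Security of EtS

**Lemma 5.2 [TS-security of EtS]** $\mathbf{Adv}^{\rm ts}(\mathcal E)\le2^\kappa\epsilon$.

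**Proof:** Fix messages $M_0,M_1$ and a map $v$ into the unit ball of a Hilbert space $\mathcal H$. Let $\rho$ be the representation of $\mathrm{Alt}(N)$ that permutes the factors of $\mathcal H^{\otimes N}$, so that $v^\otimes(\pi\cdot x)=\rho(\pi)v^\otimes(x)$. Put
$$a=\tfrac12\bigl(v^\otimes(\mathsf C(M_0))-v^\otimes(\mathsf C(M_1))\bigr),\qquad f(k)=v^\otimes(\phi(k)).$$
These vectors have norm at most one. The two message codewords differ by an even permutation, so $a$ is orthogonal to every invariant vector. It thus lies in a subrepresentation to which (3) applies.

We must bound the norm of
$$\mathbf E_{K\in\mathcal K}\bigl[f(K_1)\otimes\cdots\otimes f(K_t)\otimes\rho(\mathsf{Sh}(K))a\bigr].$$
Relative to the uniform distribution on $\Sigma^t$, the uniform distribution on $\mathcal K$ has density $\sum_{z\in\mathcal K^\perp}(-1)^{z\cdot K}$. Our vector is therefore a sum of $2^\kappa$ vectors of the form
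$$\xi=\mathbf E_{K\in\Sigma^t}\bigl[f_1(K_1)\otimes\cdots\otimes f_t(K_t)\otimes\rho(\mathsf{Sh}(K))a\bigr],\qquad f_i(k)=(-1)^{z_i\cdot k}f(k).$$

Let $u_{i,b}(k)$ be coordinate $b$ of $f_i(k)$ in an orthonormal basis of $\mathcal H^{\otimes L}$. By (3),
$$\begin{aligned}\|\xi\|^2&=\sum_{b_1,\dots,b_t}\Bigl\|\mathbf E_K\Bigl[\prod_iu_{i,b_i}(K_i)\,\rho(\mathsf{Sh}(K))a\Bigr]\Bigr\|^2\\&\le\epsilon^2\prod_i\sum_b\mathrm{rms}(u_{i,b})^2=\epsilon^2\prod_i\mathbf E_k\|f_i(k)\|^2\le\epsilon^2.\end{aligned}$$
The triangle inequality completes the proof. ∎

### 5.3 DS-Security of EtS

**From TS- to DS-security.** Complex interpolation has been used for soft covering in [5, 16]. We interpolate in the channel itself, which keeps the product form that the tensor metric requires.

**Lemma 5.3 [TS ⇒ DS]** *Let $\mathcal E$ be any encryption function whose ciphertexts have length $n$ and type $P$. For every classical or quantum-output channel $W$ and every $1<\alpha\le2$,*
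$$\mathbf{Adv}^{\rm ds}(\mathcal E;W^n)\le\Bigl(2^{nI_\alpha(P,W)}\,\mathbf{Adv}^{\rm ts}(\mathcal E)^2\Bigr)^{(\alpha-1)/\alpha}.$$

**Proof:** Fix $M_0,M_1$ and a density matrix $Q$ of full rank. Put
$$\beta=\frac{\alpha-1}{\alpha},\qquad\overline D=\sum_xP(x)D_\alpha(W_x\|Q).$$
Let $\nu$ be half the difference between the distributions of $\mathcal E(M_0)$ and $\mathcal E(M_1)$, so that $\sum_x|\nu(x)|\le1$. The distance between the adversary's two views is $\|Z\|_1$, where
$$Z=\sum_{x\in\mathcal X^n}\nu(x)\,W_{x_1}\otimes\cdots\otimes W_{x_n}.$$

For $x\in\mathcal X$, let $A_x=Q^{-\beta/2}W_xQ^{-\beta/2}$ and $S_x=(A_x/\|A_x\|_\alpha)^\alpha$. Each $S_x$ is positive semidefinite with trace one. Taking complex powers on supports, define
$$F(\zeta)=\sum_{x\in\mathcal X^n}\nu(x)\,S_{x_1}^\zeta\otimes\cdots\otimes S_{x_n}^\zeta.$$
Every string in the support of $\nu$ has type $P$, and so satisfies $\prod_i\|A_{x_i}\|_\alpha=2^{n\beta\overline D}$. Consequently
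$$Z=2^{n\beta\overline D}\,(Q^{\otimes n})^{\beta/2}F(1/\alpha)(Q^{\otimes n})^{\beta/2}.$$
Hölder's inequality, with exponents $2/\beta$, $\alpha$ and $2/\beta$, gives
$$\|Z\|_1\le2^{n\beta\overline D}\,\|F(1/\alpha)\|_\alpha.\tag{9}$$

We bound $F$ on two vertical lines.

- If $\mathrm{Re}\,\zeta=1$, then $\|S_x^\zeta\|_1=1$, so $\|F(\zeta)\|_1\le1$.
- If $\mathrm{Re}\,\zeta=1/2$, then $v(x)=S_x^\zeta$ is a unit vector for the Hilbert–Schmidt inner product, so $\|F(\zeta)\|_2\le\mathbf{Adv}^{\rm ts}(\mathcal E)$.

By duality and polar decomposition, there are a unitary $U$ and a density matrix $B$ with $\|F(1/\alpha)\|_\alpha=\mathrm{tr}(UB^\beta F(1/\alpha))$. The function
$$\zeta\mapsto\mathrm{tr}\bigl(UB^{1-\zeta}F(\zeta)\bigr)$$
is entire, and is bounded between the two lines. Its modulus is at most $1$ on the first line and at most $\mathbf{Adv}^{\rm ts}(\mathcal E)$ on the second. Since $1/\alpha=(1-2\beta)\cdot1+2\beta\cdot\frac12$, Hadamard's three-lines theorem gives
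$$\|F(1/\alpha)\|_\alpha\le\mathbf{Adv}^{\rm ts}(\mathcal E)^{2\beta}.$$
Substitute this into (9) and take the infimum over $Q$. ∎

Lemmas 5.2 and 5.3 together give the security of the generic construction.

**Theorem 5.4 [DS-security of EtS]** *Suppose the components of* **EtS** *satisfy $2^\kappa\epsilon\le2^{-rn/2}$. Then, for every classical or quantum-output channel $\mathsf{ChA}$ on $\mathcal X$,*
$$\mathbf{Adv}^{\rm ds}(\mathcal E;\mathsf{ChA}^n)\le2^{-nE_{\rm rc}(r;P,\mathsf{ChA})}.\qquad∎$$

### 5.4 Instantiating EtS

**The scheme.** We use two standard facts from coding theory.

**Lemma 5.5 [8, Chapter 10]** *Let $\mathsf{ChR}$ be a classical channel, let $P$ have rational probabilities, and let $0<R_0<I(P,\mathsf{ChR})$ and $\tau>0$. There are $L$, $\ell\ge R_0L$ and a code $\phi:\{0,1\}^\ell\to\mathcal X^L$ whose codewords have type $P$ and whose maximal decoding error over $\mathsf{ChR}^L$ is at most $\tau/2$.*

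**Lemma 5.6 [9, 17]** *For every $\delta>0$ there is $\tau>0$ such that, for all large $t$, a binary linear code of length $t$ and dimension at least $(1-\delta)t$ can be constructed, encoded, and decoded from $\tau t$ errors in time polynomial in $t$.*

Interleaving $\ell$ copies of the latter code gives an $\mathbb F_2$-linear code $\mathcal O_t\subseteq\Sigma^t$. It has codimension at most $\delta\ell t$ and corrects $\tau t$ symbol errors.

**Theorem 5.7 [Random-coding exponent in polynomial time]** *Let $\mathsf{ChR}$ be a classical channel with finite alphabets, and let $P$ be a distribution on its input alphabet $\mathcal X$ with rational probabilities. Let $R,r>0$ satisfy $R+r<I(P,\mathsf{ChR})$. There are an integer $L$ and a polynomial-time scheme of rate $R$ such that, for all sufficiently large multiples $n$ of $L$:*

1. $\mathbf{DE}(\mathcal E;\mathcal D;\mathsf{ChR}^n)\le2^{-\Omega(n)}$.
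2. *For every classical or quantum-output channel $\mathsf{ChA}$ on $\mathcal X$,*
$$\mathbf{Adv}^{\rm ds}(\mathcal E;\mathsf{ChA}^n)\le2^{-nE_{\rm rc}(r;P,\mathsf{ChA})}.$$

**Proof:** Choose $\gamma>0$ such that $R_0=(1+\gamma)(R+r)<I(P,\mathsf{ChR})$. Choose $\delta>0$ such that
$$(1-3\delta)(1+\gamma)>1.\tag{10}$$
Take $\tau$ from Lemma 5.6, then $L,\ell,\phi$ from Lemma 5.5, and then $C$ from Theorem 4.1.

Given $n$, let $N$ be the largest number $p^3-1\le nR/(R+r)$ such that $p$ is an odd prime congruent to $1$ modulo $L$. Then $L$ divides $N$. By the prime number theorem for arithmetic progressions, $N=(1-o(1))\,nR/(R+r)$.

Put $t=(n-N)/L$ and $\mathcal K=\mathcal O_t$, and take $\mathsf{Sh}$ from Theorem 4.1. The message code $\mathsf C$ encodes into $\mathcal O_{N/L}$ and applies $\phi$ to each symbol.

*Rate.* For large $n$, condition (10) shows that the dimension of $\mathcal O_{N/L}$ is at least
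$$(1-\delta)R_0N=(1-\delta)(1+\gamma)(1-o(1))Rn\ge\lceil Rn\rceil.$$
We use messages of $\lceil Rn\rceil$ bits, padded with zeros.

*Decryption.* Each of $\mathsf D_0,\mathsf D_1$ decodes the inner blocks and then the outer code. For any fixed codeword, the inner errors are independent and have probability at most $\tau/2$. Hoeffding's inequality and Lemma 5.1 bound the decryption error by
$$e^{-\tau^2t/2}+e^{-\tau^2N/(2L)}=2^{-\Omega(n)}.$$

*Security.* We have $\ell t\ge R_0(n-N)\ge(1+\gamma)rn$ and $\kappa\le\delta\ell t$. By (10), for large $n$,
$$2^\kappa\epsilon\le C\cdot2^{-(1-3\delta)\ell t/2}\le2^{-rn/2}.$$
Theorem 5.4 now applies. The threshold on $n$ does not involve $\mathsf{ChA}$.

*Running time.* The maps $\phi$ and $\psi$ and the inner decoder are fixed finite tables. Trial division finds $p$ in time polynomial in $n$. The sender samples $K$ by encoding uniform bits. The outer codes and the shuffle take polynomial time. ∎

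**Reaching the secrecy capacity.** For general channels the sender may need to add noise of her own. A *prefix* is a classical channel $\mathsf{Pre}$ from a finite alphabet to $\mathcal X$. For classical channels, the secrecy capacity is [7]
$$C_s=\max_{P,\mathsf{Pre}}\bigl[I(P,\mathsf{ChR}\circ\mathsf{Pre})-I(P,\mathsf{ChA}\circ\mathsf{Pre})\bigr].$$

**Corollary 5.8** *Let $\mathsf{ChR},\mathsf{ChA}$ be classical channels with finite alphabets, and let $0<R<C_s$. Let $P$ have rational probabilities, let $\mathsf{Pre}$ have dyadic probabilities, and let $0<r<I(P,\mathsf{ChR}\circ\mathsf{Pre})-R$. There is a polynomial-time scheme of rate $R$ with exponentially small decryption error and ds-advantage at most*
$$2^{-nE_{\rm rc}(r;P,\mathsf{ChA}\circ\mathsf{Pre})}$$
*at all sufficiently large lengths. For some such $P,\mathsf{Pre},r$, this exponent is positive.*

**Proof:** Apply Theorem 5.7 to $\mathsf{ChR}\circ\mathsf{Pre}$. The sender passes each ciphertext symbol through $\mathsf{Pre}$, which she can sample exactly with fair coins. By continuity, some rational $P$ and dyadic $\mathsf{Pre}$ leave room for an $r$ with
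$$I(P,\mathsf{ChA}\circ\mathsf{Pre})<r<I(P,\mathsf{ChR}\circ\mathsf{Pre})-R.$$
Positivity then follows from (2). ∎

### 5.5 Extensions

**Optimality for erasure channels.** Let $\mathsf{Er}_a$ deliver a bit with probability $a$ and erase it otherwise. Let $d(\cdot\|\cdot)$ be the binary relative entropy. A standard change of measure shows that our exponents cannot be improved for these channels at high rates.

**Proposition 5.9** *Let $\mathsf{ChR}=\mathsf{Er}_b$ and $\mathsf{ChA}=\mathsf{Er}_a$, with $0<a<b\le1$ and $0<R<b-a$. Put $r^*=b-R$, and assume $r^*(1-a)\le\sqrt2\,a(1-r^*)$. Polynomial-time schemes of rate $R$ with exponentially small decryption error attain every secrecy exponent below $d(r^*\|a)$. Every scheme of rate $R$ with vanishing decryption error has*
$$\mathbf{Adv}^{\rm ds}\ge2^{-n(d(r^*\|a)+o(1))}.$$

**Proof:** Let $P$ be uniform and let $a<r<r^*$. Choose $\beta\in(0,1/2]$ by $2^\beta=r(1-a)/(a(1-r))$. Let $Q$ give probability $1-r$ to an erasure and $r/2$ to each bit. Direct calculation gives $\beta D_\alpha(\mathsf{ChA}_x\|Q)=\lg\frac{1-a}{1-r}$ for both inputs $x$. Hence
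$$E_{\rm rc}(r;P,\mathsf{Er}_a)\ge\beta r-\lg\frac{1-a}{1-r}=d(r\|a).$$
Apply Theorem 5.7 with $r$ close to $r^*$.

For the converse, fix $r'\in(r^*,b)$ and a uniform message $M$. Let $Y$ be the receiver's output. Erase further symbols of $Y$ to obtain an output $Z$ of $\mathsf{Er}_{r'}^n$. Then $I(M;Y\mid Z)\le n(b-r')$, so Fano's inequality gives
$$I(M;Z)\ge n(r'-r^*-o(1)).$$
Continuity of entropy gives $I(M;Z)\le O(n)\cdot\mathbf{Adv}^{\rm ds}(\mathcal E;\mathsf{Er}_{r'}^n)+1$. Some pair of messages is therefore at distance $\Omega(1)$ over $\mathsf{Er}_{r'}^n$.

This distance equals $\sum_S\Pr_{r'}[S]\,\Delta_S$. Here $S$ is the set of delivered positions, and $\Delta_S\in[0,1]$ is the distance between the two ciphertexts restricted to $S$. Sets of size $r'n\pm n^{2/3}$ contribute all but $o(1)$ of the sum. For these sets,
$$\Pr\nolimits_a[S]=\Pr\nolimits_{r'}[S]\cdot2^{-n(d(r'\|a)+o(1))}.$$
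Sum over them and let $r'\downarrow r^*$. ∎

**Adversaries with finite memory.** Let $\mathsf F$ be a classical time-invariant channel with $\sigma$ states and any fixed initial state. Let $\mathsf F_J$ be the channel on $\mathcal X^J$ that picks a uniform state, runs $\mathsf F$ for $J$ steps, and reports the first and last states together with the output. For ciphertexts in $(\mathcal X^J)^n$,
$$\mathbf{Adv}^{\rm ds}(\mathcal E;\mathsf F)\le\sigma^n\,\mathbf{Adv}^{\rm ds}(\mathcal E;\mathsf F_J^n).$$
To see this, give the adversary the states at all block boundaries. For every input, each of her possible views has exactly $\sigma^n$ times the probability of the corresponding output of $\mathsf F_J^n$.

Theorem 5.7, applied over $\mathcal X^J$ with rates $JR$ and $Jr$, thus gives an exponent of at least
$$\frac1J\bigl(E_{\rm rc}(Jr;P^J,\mathsf F_J)-\lg\sigma\bigr)$$
per symbol against $\mathsf F$.

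Lemma 5.2 needs the same map $v$ at every shuffled position. We do not know how to keep the full exponent when the adversary may choose a different channel at each position.

## A Related Work

**Efficient wiretap codes.** Polar codes reach the secrecy capacity of general discrete memoryless channels for uniform messages [19]. Chou [6] treats uncertain channel statistics under strong secrecy. Hänggi, Méndez Veiga and Wang [11] analyze hashing for channels with memory under symmetry conditions. The last two works cover adversaries that Theorem 5.7 does not. Achieving the secrecy capacity is not itself new here. Our contribution is to attain the exponent (1) explicitly, in polynomial time and for all messages.

**Expanders and secrecy.** Wiese and Boche [20] bound the leakage of seeded schemes by a second eigenvalue, and use non-explicit decompositions into Ramanujan graphs. The closest analysis to ours is that of Matsuura, Hayashi and Hsieh [16]. They combine expansion of Schreier graphs of the symmetric group with complex interpolation, obtaining codebooks that work for all quantum-output channels at once. Their expanders are chosen at random, and their private codes are shown to exist without efficient algorithms.

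**Almost Ramanujan constructions.** Ben-Aroya and Ta-Shma [3] introduced wide walks in which only a small fraction of the steps is wasted. Ta-Shma [18] used them to amplify scalar bias. Jeronimo, Mittal, Roy and Wigderson [15] extended this to operators and obtained almost Ramanujan generators for symmetric groups, which corresponds to the case $u_i=1$ of (3). The rotating state and the treatment of short runs in Section 4 follow this line of work. What is new is that the nearly optimal bound holds under arbitrary product weights. This allows the index to be sent over the wiretapped channel.

**Permuting codewords.** Guruswami and Smith [10] also permute a codeword and transmit the seed of the permutation. Their aim is to correct adversarial errors.

## B Proof of Lemma 4.3

**Proof:** This is the usual net argument for a random multilinear form. Choose the values of $\psi$ independently and uniformly. Write $\Lambda_z(f_1,\dots,f_w)$ for the expectation in the lemma, and put $\lambda=q^{1-w/2}$.

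Fix $z\ne0$ and functions $f_i$ of rms one. The signs $(-1)^{z\cdot\psi(k)}$ are independent and uniform. Their coefficients in $\Lambda_z$ are $q^{-w}\prod_if_i(k_i)$, and the squared moduli of these coefficients sum to $q^{-w}$. Hoeffding's inequality, applied to the real and imaginary parts, gives
$$\Pr\bigl[|\Lambda_z(f_1,\dots,f_w)|>\lambda/2\bigr]\le4\exp\bigl(-\lambda^2q^w/16\bigr)=4e^{-q^2/16}.$$

The functions of rms one form a Euclidean sphere in a space of real dimension $2q$. This sphere has a $1/(2w)$-net with at most $(1+4w)^{2q}$ points. By (5),
$$2^d\,(1+4w)^{2qw}\cdot4e^{-q^2/16}<1.$$
So some $\psi$ has $|\Lambda_z|\le\lambda/2$ for all $z\ne0$ and all tuples of net points.

Fix this $\psi$ and a nonzero $z$. Let $S$ be the maximum of $|\Lambda_z|$ over tuples of functions of rms one. Replace the $w$ arguments of a maximizer by nearest net points, one at a time. By multilinearity, each replacement changes the value by at most $S/(2w)$. Hence $S\le\lambda/2+S/2$, which gives $S\le\lambda$. The general case follows by scaling. ∎
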